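# Renorming Separable Banach Spaces for the Iterative Approximation of Zeros of Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern-type and Mann-type proximal schemes are studied without reflexivity, for resolvent parameters tending to infinity and under the usual conditions on the weights. Every separable real Banach space has an equivalent norm in which the first scheme converges strongly, for each operator that is m-accretive in that norm and has a zero. If the dual space is separable, the norm can be chosen so that the second scheme converges weakly as well. In a space containing $\ell^1$, weak convergence of the second scheme fails in every equivalent norm. For separable Banach lattices this is the only obstruction.

*Mathematics Subject Classification.* 47H06, 47J25, 46B03.
*Keywords and phrases.* m-accretive operator, proximal point algorithm, equivalent norm, nonreflexive space.

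## 1. Introduction

All Banach spaces below are real. An operator $A\subset X\times X$ in a Banach space $X$ is *accretive* if

$$\|x-x'\|\le\|x-x'+r(v-v')\|,\qquad v\in Ax,\ v'\in Ax',\ r>0,$$

and *m-accretive* if, in addition, each $I+rA$ is onto. The resolvent $J_r=(I+rA)^{-1}$ is then nonexpansive on all of $X$, and $A_rx:=(x-J_rx)/r\in AJ_rx$. The fixed points of $J_r$ form the set $F:=A^{-1}(0)$, which is assumed nonempty throughout. When $X$ is smooth, with normalized duality map $J$, accretivity reads $\langle v-v',J(x-x')\rangle\ge0$.

These notions depend on the norm. After a renorming they always refer to the new norm.

Given $u,x_0\in X$, $(\alpha_n)\subset[0,1]$ and $(r_n)\subset(0,\infty)$, consider the schemes

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n,\tag{I}$$

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\tag{II}$$

under the respective conditions

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad r_n\to\infty,\tag{1.1}$$

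$$\sum(1-\alpha_n)=\infty,\qquad r_n\to\infty.\tag{1.2}$$

Domínguez Benavides, López Acedo and Xu [5] proved strong convergence of (I) in uniformly smooth spaces with a weakly continuous duality map. They proved weak convergence of (II) in several classes of uniformly convex spaces. Other settings are treated in [1, 10, 18], and the model for the results on (I) is Reich's theorem [16] on the convergence of $J_ru$ as $r\to\infty$. All of these results use reflexivity. Without it, both schemes can fail even for $A=I-V$, where $V$ is the right shift of $\ell^1$.

This article asks which spaces, up to isomorphism, support the two convergence theorems. Reflexivity turns out to be unnecessary for both, and the answers for the two schemes differ.

1. Every separable Banach space has an equivalent norm in which, under (1.1), the scheme (I) converges strongly for every m-accretive operator with a zero (Theorem 4.1).
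2. If $X^*$ is separable, this norm can be chosen so that, under (1.2), the scheme (II) converges weakly for all these operators (Theorem 5.1).
3. If $X$ contains a copy of $\ell^1$, then for every equivalent norm and all parameters satisfying (1.2), the scheme (II) fails to converge weakly for some m-accretive operator with a unique zero (Theorem 5.2).

Thus both schemes can be made to work in $c_0$, in James's space and in the space of compact operators on $\ell^2$. In $\ell^1$, $L^1(0,1)$ and $C[0,1]$ only the first one can. The main step is Theorem 3.1. It shows that, in the new norm, every m-accretive operator with $\emptyset\ne F\ne X$ itself supplies the compactness usually obtained from reflexivity.

## 2. The Equivalent Norm

In finite dimension a Euclidean norm will do. So fix an infinite-dimensional separable Banach space $(X,|\cdot|)$, together with any separable subspace $Y'$ of $X^*$.

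**Remark 2.1.** Several ingredients of the construction are borrowed. Tail seminorms were used by van Dulst [7] to obtain Opial's property, and distances to finite-dimensional subspaces by Davis and Johnson [3] to obtain a Kadec–Klee property. Weighting the tails by numbers increasing to $1$ is the device of Lin's norm on $\ell^1$ [11]. The smoothing in (2.4) is standard [4].

We choose increasing finite-dimensional subspaces $G_k\subset X$ and $Y_k\subset X^*$ in the order $G_0=\{0\}$, $Y_0=\{0\}$, $G_1$, $Y_1,\dots$. Let $X_k$ be the annihilator of $Y_k$ in $X$, and define the seminorms

$$d_k(x)=\operatorname{dist}(x,G_k),\qquad \delta_k(x)=\operatorname{dist}(x,G_k+X_k),$$

$$q_k(x)=\inf\{|z|+9d_k(x-z):z\in X_k\}.$$

Then $q_0=|\cdot|$ and $d_k\le q_k\le9d_k$, while $q_k\le|\cdot|$ on $X_k$. We require that $\bigcup G_k$ be dense in $X$, that $Y:=\overline{\bigcup Y_k}$ contain $Y'$, and that the following hold for $k\ge1$.

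(a) For $l<k$ and $g\in G_k$ there is $f\in Y_k$ with $f\le q_l$ on $X$ and $f(g)\ge q_l(g)-2^{-k}|g|$.

(b) For $|x|\le k$ there is $h\in G_{k+1}$ such that $x-h\in X_k$, $d_k(h)\le d_k(x)+2^{-k}$, and
$$q_l(h+g)\le q_l(x+g)+2^{-k}\qquad(l\le k,\ g\in G_k,\ |g|\le k).$$

For (a), apply the Hahn–Banach theorem at the points of a finite net of the unit sphere of $G_k$. For (b), consider the triples $\big(x|_{Y_k},\,d_k(x),\,(q_l(x+\cdot))_{l\le k}\big)$, $|x|\le k$, with the functions restricted to the ball of radius $k$ in $G_k$. They form a totally bounded set by the Arzelà–Ascoli theorem. Put into $G_{k+1}$ a complement of $X_k$ and finitely many points whose triples form a sufficiently fine net. Then $h$ is one of these points plus a small correction from the complement.

By (a), each $q_l$ is a supremum of functionals from $Y$. In particular $X$ is a closed subspace of $Y^*$. The weak* topology of $Y^*$ is metrizable on bounded sets and induces $\sigma(X,Y)$ on $X$. Condition (a) with $l=0$ also gives $|g|\le2|g+z|$ for $g\in G_k$ and $z\in X_k$. Hence

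$$|z|\le3d_k(z),\qquad z\in X_k.\tag{2.1}$$

Write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter on $\mathbf N$. Let $\widetilde X\supset X$ be the corresponding ultrapower, with elements $z=[z_n]$. Functions that are Lipschitz on bounded sets are extended to $\widetilde X$ by taking $\operatorname{Lim}$. Put

$$\pi z=w^*\text{-}\operatorname{Lim}z_n\in Y^*,\qquad \bar q_k=\sup_{l\ge k}q_l,\qquad e(z)=\lim_{k\to\infty}\bar q_k(z).$$

Here $\bar q_k$ is formed on $X$ and then extended. Since $d_k\le\bar q_k\le9d_k$, the seminorm $e$ vanishes exactly on $X$.

By Helly's lemma, any $\xi\in Y^*$ agrees on $Y_k$ with some $x\in X$ such that $|x|\le|\xi|+2^{-k}$. We set $\delta_k(\xi)=\delta_k(x)$, which does not depend on the choice of $x$, and $\delta(\xi)=\operatorname{Lim}\delta_k(\xi)\le|\xi|$.

A *truncation* of $\xi$ is a bounded sequence $w=(w_k)$ with $w_k\in G_{k+1}$ and $w_k=\xi$ on $Y_k$. We also write $w$ for its class in $\widetilde X$, so that $\pi w=\xi$. The truncation is called *good* if

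$$d(w):=\operatorname{Lim}d_k(w_k)\le2\delta(\xi).$$

Truncations take the place of the partial sums of a basis expansion.

**Lemma 2.1.** *Let $\xi\in Y^*$.*

*(i) If $w$ is a good truncation of $\xi$ and $\pi z=\xi$, then $\operatorname{Lim}_k\bar q_0(z-w_k)\le e(z)$.*

*(ii) There is a truncation $w^\xi$ of $\xi$ with $d(w^\xi)=\delta(\xi)$ and $|w^\xi|\le7|\xi|$.*

*(iii) Let $(x_k)\subset X$ be bounded, with $x_k=\xi$ on $Y_k$. There is a truncation $h$ of $\xi$ such that*
$$\operatorname{Lim}_k\ \sup_l\,[q_l(h_k+x)-q_l(x_k+x)]\le0,\qquad x\in X,$$
*and such that $d(h)=0$ if $\delta(\xi)=0$.*

*Proof.* (i) Let $x\in X$ agree with $\xi$ on $Y_k$, and let $z'\in X_k$. By (2.1) and the inequality $\delta_k(\xi)\le d_k(x-z')$,

$$|x-w_k|\le|z'|+3d_k(x-z')+3d_k(w_k)\le|z'|+9d_k(x-z')+\theta_k,$$

where $\theta_k=3(d_k(w_k)-2\delta_k(\xi))^+$. So $|x-w_k|\le q_k(x)+\theta_k$. For $l\le k$ we have $q_l(x-w_k)\le|x-w_k|$, and for $l>k$ we have $q_l(x-w_k)=q_l(x)$. Therefore

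$$\bar q_0(x-w_k)\le\bar q_k(x)+\theta_k.$$

For fixed $k$, the element $z$ has a representative whose terms all agree with $\xi$ on $Y_k$. So the last inequality holds with $z$ in place of $x$. Since $\operatorname{Lim}\theta_k=0$, (i) follows.

(ii) Choose $x_k,x_k'$ agreeing with $\xi$ on $Y_k$, with $d_k(x_k)\le\delta_k(\xi)+2^{-k}$ and $|x_k'|\le|\xi|+2^{-k}$. By (2.1), $|x_k-x_k'|\le6|\xi|+o(1)$. Now apply (b) to $x_k$ for large $k$.

(iii) The $q_l$ are uniformly Lipschitz, so we may assume $x\in\bigcup G_m$. If $\delta(\xi)>0$, apply (b) to $x_k$, and note that $q_l(h_k+x)=0$ for $l>k$ once $k$ is large.

If $\delta(\xi)=0$, take $h=w^\xi$. There are $g_k\in G_k$ with $\operatorname{Lim}|h_k-g_k|=0$. For large $k$ and $l\ge k$ we have $q_l(g_k+x)=0$. For $l<k$, condition (a) and $x_k-h_k\in X_k$ give

$$q_l(g_k+x)\le q_l(g_k+x+x_k-h_k)+2^{-k}|g_k+x|.$$

The assertion follows. ■

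Fix a countable set $\Sigma\subset\bigcup G_k$ that is dense in $\{x\in X:|x|=1\}$. The next function has, for each $y\in\Sigma$, small sublevel sets shaped like needles in the direction $y$.

**Lemma 2.2.** *There is an even, strictly convex function $\Psi:Y^*\to[0,\infty)$ with $\Psi(0)=0$ that is weak\* continuous on bounded sets, has a Lipschitz derivative, and has the following property. For each $y\in\Sigma$ there are numbers $t_j\downarrow0$ such that, if $(\zeta_j)\subset Y^*$ is bounded and*
$$\Psi(t_j\zeta_j)\le\Psi(t_jy)\quad\text{for large }j,$$
*then all weak\* cluster points of $(\zeta_j)$ lie in $\mathbf Ry$.*

*Proof.* For $y\in\Sigma$, let $(g_i^y)_{i\ge1}$ be dense in the unit ball of $\{g\in Y:g(y)=0\}$. The common kernel of these functionals in $Y^*$ is $\mathbf Ry$. Let $(y_j)_{j\ge1}$ list each element of $\Sigma$ infinitely often, and put

$$\psi_j(\xi)=\sum_{i\ge1}2^{-i}\Big[\Big(|\xi(g_i^{y_j})|-\frac1{(j+1)!}\Big)^+\Big]^2,\qquad\Psi=\sum_{j\ge1}\frac{\psi_j}{j!}.$$

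The continuity and smoothness assertions are immediate. If $\xi\ne\xi'$, some $g_i^y$ separates them. For large $j$ with $y_j=y$, the corresponding term is not affine on $[\xi,\xi']$. So $\Psi$ is strictly convex.

Let $y_j=y$ and $t=1/j!$. Then $\psi_l(ty)=0$ for $l\le j$, whence $\Psi(ty)\le t^2\sum_{l>j}1/l!\le t^2/(j\,j!)$. Thus $\Psi(t\zeta)\le\Psi(ty)$ implies

$$\sum_i2^{-i}\Big[\Big(|\zeta(g_i^y)|-\frac1{j+1}\Big)^+\Big]^2\le\frac1j.$$

The numbers $1/j!$ with $y_j=y$ therefore form the required sequence. ■

Note that $\Psi(\xi)>0$ for $\xi\ne0$. Let $\gamma_l=1-2^{-l-1}$, and let $S:\ell^2\to X$ be a compact operator with dense range. Define equivalent norms on $X$ by

$$b_0(x)=\sum_{m\ge0}2^{-m-1}s_m(x),\tag{2.2}$$

where

$$s_m(x)=\sup_{l\ge m}\gamma_lq_l(x),\tag{2.3}$$

and

$$b(x)^2=\min_{t\in\ell^2}\{b_0(x-St)^2+|t|_2^2\}.\tag{2.4}$$

Because $S$ is compact, (2.4) remains valid on $\widetilde X$. We have $s_m\ge\gamma_k\bar q_k$ for $k\ge m$, and $q_l$ vanishes on $G_m$ for $l\ge m$. Consequently, for $z\in\widetilde X$ and $y\in G_m$,

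$$e(z)\le b(z)\le\bar q_0(z),\qquad b(z+y)\le\max\{\bar q_0(z),\ \gamma_m(\bar q_0(z)+\bar q_0(y))\}.\tag{2.5}$$

**The norm $\|\cdot\|$ is the equivalent norm on $X$ whose unit ball is $\{x:b(x)+\Psi(x)\le1\}$.** The same symbol denotes the induced norms on $\widetilde X$, $Y$ and $Y^*$.

Put $M(z)=b(z)+\Psi(\pi z)$. This function is convex and Lipschitz on bounded sets, and $M(z/\|z\|)=1$ for $z\ne0$. Hence $b(z)\le\|z\|$, with equality exactly when $\pi z=0$. Also, for $\rho>0$ and bounded $(z_k)\subset\widetilde X$,

$$\operatorname{Lim}\|z_k\|\le\rho\iff\operatorname{Lim}M(z_k/\rho)\le1.\tag{2.6}$$

By Helly's lemma, $\|\xi\|=\min\{\|z\|:\pi z=\xi\}$ for $\xi\in Y^*$.

**Lemma 2.3.** *The norm $\|\cdot\|$ has the following properties.*

*(i) If $\pi z=0$ and $x\in X\setminus\{0\}$, then $\|z\|<\|z+x\|$.*

*(ii) The inclusion $X\subset Y^*$ is isometric. If $\zeta_j\to y\in X$ weak\* in $Y^*$ and $\|\zeta_j\|\le\|y\|$, then $\liminf\|\zeta_j-y\|=0$.*

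*(iii) For $\xi\in Y^*$ and $y\in X$ there is a truncation $h$ of $\xi$ with $\|h-y\|\le\|\xi-y\|$, and with $d(h)=0$ if $\delta(\xi)=0$.*

*(iv) For $\xi\in Y^*\setminus\{0\}$ there is $x\in X$ with $\|\xi-x\|<\|\xi\|$.*

*(v) $X$ is smooth, and $J$ is norm-to-weak\* uniformly continuous on bounded sets. If $(x_n)$ is bounded and $\sigma(X,Y)$-null, then $Jx_n\to0$ weak\* in $X^*$.*

*Proof.* (i) The zero sequence is a good truncation of $0$. So Lemma 2.1(i) and (2.5) give

$$\|z\|=b(z)\le e(z)=e(z+x)\le b(z+x)<\|z+x\|.$$

(ii) Suppose $\pi z=x\in X$ and $z\ne x$. Then $e(z)>0$. Each $s_m$ is a supremum of functionals from $Y$, so $s_m(z)\ge s_m(x)$. The inequality is strict for large $m$, because $s_m(z)\ge e(z)$ and $s_m(x)\to0$. Thus $b_0(z)>b_0(x)$. Applying this to $z-St$, with $t$ minimizing in (2.4), gives $b(z)>b(x)$. Hence $\|z\|>\|x\|$, and the inclusion is isometric.

Given $(\zeta_j)$, choose $x_j\in X$ with $\|x_j\|\le\|y\|+1/j$ and $x_j=\zeta_j$ on $Y_{k_j}$. Take $k_j\ge j$ so large that $\|x_j-y\|\ge\|\zeta_j-y\|-1/j$. Then $z=[x_j]$ satisfies $\pi z=y$ and $\|z\|\le\|y\|$. So $z=y$, which proves (ii).

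(iii) Choose $x_k=\xi$ on $Y_k$ with $\|x_k-y\|\le\|\xi-y\|+2^{-k}$, and take $h$ from Lemma 2.1(iii). Then $b_0(h+x)\le b_0([x_k]+x)$ for all $x\in X$, so $b(h-y)\le b([x_k]-y)$. Both elements have the same image under $\pi$. Therefore $\|h-y\|\le\|[x_k]-y\|$.

(iv) Take $z$ with $\pi z=\xi$ and $\|z\|=\|\xi\|$. Lemma 2.1(i) and (2.6) give

$$\operatorname{Lim}\|\xi-w_k^\xi\|\le\operatorname{Lim}\|z-w_k^\xi\|\le e(z)\le b(z)<\|\xi\|.$$

(v) The dual norm of $b$ is given by $b^*(f)^2=b_0^*(f)^2+|S^*f|_2^2$. If $b^*(f_n)=b^*(g_n)=1$ and $b^*(f_n+g_n)\to2$, then $S^*(f_n-g_n)\to0$, and so $f_n-g_n\to0$ weak*. Thus $b$ is smooth, and $\nabla b$ is norm-to-weak* uniformly continuous away from the origin. For $\|x\|=1$,

$$Jx=\frac{\nabla b(x)+\nabla\Psi(x)}{b(x)+\langle x,\nabla\Psi(x)\rangle},$$

and the denominator is at least $M(x)=1$. The continuity assertion follows by homogeneity.

Finally let $z=[x_n]$ with $\pi z=0$. For $x\in X$ and real $t$, (i) gives

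$$0\le\|z+tx\|^2-\|z\|^2\le2t\operatorname{Lim}\langle x,J(x_n+tx)\rangle.$$

Letting $t\to0$ from both sides yields $\operatorname{Lim}\langle x,Jx_n\rangle=0$. This applies to every subsequence, so (v) follows. ■

## 3. Approximate Zeros

In this section $A$ is m-accretive in $(X,\|\cdot\|)$. After a translation we assume $0\in F$. An *approximate zero sequence* is a bounded sequence $(a_n)$ for which there are $v_n\in Aa_n$ with $v_n\to0$. Let $K\subset Y^*$ be the set of all weak* cluster points of such sequences.

**Remark 3.1.** We shall show that $K$ lies in $X$ unless $F=X$. The closest precedent is the preprint [19], which gives $c_0$ a norm with the fixed point property. For that norm, a nonexpansive self-map of a bounded closed convex set, other than the identity, extends to the coordinatewise closure of the set without acquiring new fixed points. The idea of excluding exterior points unless the map is the identity is taken from there. Here it is carried out in an arbitrary separable space by studying the tangent cones of $K$.

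If $a=[a_n]$ comes from an approximate zero sequence, then $a_n=J_r(a_n+rv_n)$. Therefore

$$\|a-J_rx\|\le\|a-x\|,\qquad x\in X,\ r>0.\tag{3.1}$$

If $(z_k)$ is bounded, then $(J_kz_k)$ is an approximate zero sequence. So we obtain a nonexpansive map

$$\Phi:\widetilde X\to K,\qquad\Phi[z_k]=\pi[J_kz_k].$$

**Lemma 3.1.** *Let $a$ come from an approximate zero sequence, and let $z=[z_k]$ satisfy $\operatorname{Lim}b(a-z_k)\le e(a)$. Then, for $\rho>0$,*

$$\frac{e(a)}\rho+\Psi\Big(\frac{\pi z-\pi a}\rho\Big)\le1\quad\Longrightarrow\quad\frac{e(a)}\rho+\Psi\Big(\frac{\Phi z-\pi a}\rho\Big)\le1.\tag{3.2}$$

*Moreover, if $w$ is a good truncation of $\xi\in Y^*$, $y\in X$ and $\xi+y\in K$, then*

$$\Phi(w+y)=\xi+y.\tag{3.3}$$

*Proof.* By (2.6), the premise of (3.2) implies $\operatorname{Lim}\|a-z_k\|\le\rho$. By (3.1), $\operatorname{Lim}\|a-J_kz_k\|\le\rho$. Now use (2.6) again, together with $b(a-J_kz_k)\ge e(a)$.

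For (3.3), choose $a$ with $\pi a=\xi+y$ and put $z=w+y$. Lemma 2.1(i), applied to $a-y$, shows that $\operatorname{Lim}b(a-z_k)\le e(a)$. The premise of (3.2) holds for all $\rho>e(a)$. Letting $\rho\downarrow e(a)$ gives $\Phi z=\pi a$, since $\Psi$ is convex and positive away from $0$. ■

**Lemma 3.2.** *The set $K$ is convex and weak\* closed, and $K\cap X=F$.*

*Proof.* Let $a\ne a'$ come from approximate zero sequences with residuals $v_n,v_n'$. Let $0<t<1$ and $\rho=\|a-a'\|$. Choose $\lambda_n\to\infty$ with $\lambda_n(\|v_n\|+\|v_n'\|)\to0$, and put $z=[J_{\lambda_n}(ta_n+(1-t)a_n')]$. Then $\pi z\in K$, and

$$z'=\frac{z-a'}{t\rho},\qquad z''=\frac{a-z}{(1-t)\rho}$$

lie in the unit ball. Since $M(tz'+(1-t)z'')=1$, strict convexity of $\Psi$ forces $\pi z'=\pi z''$. So $\pi z=t\pi a+(1-t)\pi a'$, and $K$ is convex.

Let $K_R$ be the set of weak* limits of approximate zero sequences with $\limsup\|a_n\|\le R$. It is weak* compact by a diagonal argument. For $\xi\in K$, (3.3) gives $\xi=\Phi(w^\xi)$. By Lemma 2.1(ii), $\xi\in K_{c\|\xi\|}$ with $c$ independent of $\xi$. Hence $K$ meets every closed ball centered at $0$ in a weak* compact set, and the Krein–Šmulian theorem shows that $K$ is weak* closed.

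Clearly $F\subset K$. If $\pi a=p\in X$, then $\|a-J_1p\|\le\|a-p\|$ by (3.1). Lemma 2.3(i) then gives $J_1p=p$. ■

**Lemma 3.3.** *Let $\xi\in K\setminus X$, and let $C$ be the norm closure of $\bigcup_{t>0}t(K-\xi)$. Then $X\subset C$.*

*Proof.* Put $w=w^\xi$ and

$$\Theta(y)=\Phi(w+y)-\xi,\qquad y\in X.$$

This is a nonexpansive map into $K-\xi$, and $\Theta(0)=0$ by (3.3). Let $C_0=(C\cap X)\cup\{-\lambda\xi:\lambda>0\}$.

*Step 1. For $v\in C_0$ and $y\in X$,*

$$\limsup_{s\downarrow0}\|s^{-1}\Theta(sy)-v\|\le\|y-v\|.\tag{3.4}$$

First let $v=-\lambda\xi$. Lemma 2.3(iii) provides a truncation $h$ of $v$ with $\|h-y\|\le\|v-y\|$. For small $s$ we have $(1-s\lambda)\xi\in K$ and

$$d(w+sh)\le\delta(\xi)+s\,d(h)\le2(1-s\lambda)\delta(\xi).$$

This also holds when $\delta(\xi)=0$, because then $d(h)=0$. So $w+sh$ is good, and $\Phi(w+sh)=\xi+sv$ by (3.3). It follows that $\|\Theta(sy)-sv\|\le s\|y-h\|$, which gives (3.4).

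Now let $v\in C\cap X$. Since $K$ is convex, there are $\eta_s\in Y^*$ with $\|\eta_s\|=o(s)$ and $\xi+\eta_s+sv\in K$. For small $s$, either $\delta(\xi)=0$ or $3\delta(\eta_s)\le\delta(\xi)$. In both cases

$$d(w+w^{\eta_s})\le\delta(\xi)+\delta(\eta_s)\le2\delta(\xi+\eta_s).$$

By (3.3), $\Phi(w+w^{\eta_s}+sv)=\xi+\eta_s+sv$. As $\|w^{\eta_s}\|=o(s)$, we get $\|\Theta(sv)-sv\|=o(s)$. Since $\Theta$ is nonexpansive, (3.4) follows again.

*Step 2. For $y\in\Sigma$ there are positive numbers $\sigma_j\to0$ and $c\in[-1,1]$ such that $\zeta_j:=\sigma_j^{-1}\Theta(\sigma_jy)\to cy$ weak\*.*

Choose $a$, coming from an approximate zero sequence, with $\pi a=\xi$. Then $e(a)>0$, because $\xi\notin X$. Take $(t_j)$ from Lemma 2.2, and for large $j$ put

$$\rho_j=\frac{e(a)}{1-\Psi(t_jy)},\qquad\sigma_j=t_j\rho_j.$$

Let $y\in G_m$. By Lemma 2.1(i) and (2.5), for large $j$,

$$\operatorname{Lim}_kb(a-w_k-\sigma_jy)\le\max\{e(a),\ \gamma_m(e(a)+\sigma_j\bar q_0(y))\}=e(a).$$

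The premise of (3.2) holds with equality for $z=w+\sigma_jy$ and $\rho=\rho_j$. Therefore $\Psi(t_j\zeta_j)\le\Psi(t_jy)$. Since $\|\zeta_j\|\le\|y\|$, Lemma 2.2 gives the claim along a subsequence.

*Step 3. If $v\in C_0$, $x\in X$ and $\|v-x\|<\|v\|$, then $x\in C$.*

As $C$ is a closed cone, we may assume that $x$ is a positive multiple of some $y\in\Sigma$. The convex function $\varphi(t)=\|v-ty\|$ then has a least minimizer $t_0>0$. Apply (3.4) to $v/t_0$ along the sequence of Step 2. Weak* lower semicontinuity of the norm gives $\varphi(ct_0)\le\varphi(t_0)$, so $c=1$.

Now $\zeta_j\in C$, $\zeta_j\to y$ weak* and $\|\zeta_j\|\le\|y\|$. By Lemma 2.3(ii), $y\in C$.

To finish, consider the set $(C\cap X)\setminus\{0\}$. It is nonempty by Lemma 2.3(iv) and Step 3 with $v=-\xi$. It is open in $X$ by Step 3, and it is relatively closed in the connected set $X\setminus\{0\}$. Hence it equals $X\setminus\{0\}$. ■

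**Theorem 3.1.** *Let $A$ be m-accretive in the space $(X,\|\cdot\|)$ of Section 2, with $\emptyset\ne F\ne X$. Then $K=F$. Thus $F$ is convex and weak\* closed in $Y^*$, and every approximate zero sequence has a subsequence that converges in $\sigma(X,Y)$ to a zero of $A$.*

*Proof.* Suppose that $K\not\subset X$. Join a point of $K\setminus X$ to a point of $X\setminus F=X\setminus K$. This segment contains a point of the norm boundary of $K$ that lies outside $X$.

By a theorem of Phelps [14], the points of a weak* closed convex subset of $Y^*$ at which some nonzero $f\in Y$ attains its supremum over the set are norm dense in its norm boundary. Since $X$ is norm closed, $K$ has such a point $\xi\notin X$. The corresponding $f$ is nonpositive on the cone $C$ of Lemma 3.3, and hence on $X$. This forces $f=0$, a contradiction.

So $K\subset X$, and Lemma 3.2 completes the proof. ■

## 4. The Iterative Scheme (I)

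With Theorem 3.1 available, the argument follows the lines of [5, 16, 18]. We use the following elementary fact.

**Lemma 4.1.** ([5, Lemma 2.1]) *Let $c_n\ge0$ satisfy $c_{n+1}\le(1-\lambda_n)c_n+\lambda_n\beta_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\limsup\beta_n\le0$. Then $c_n\to0$.*

**Theorem 4.1.** *Every separable Banach space $X$ has an equivalent norm with the following property. For each operator $A$ that is m-accretive in this norm and has a zero, and for each $u\in X$, the strong limit*
$$Qu=\lim_{r\to\infty}J_ru$$
*exists and belongs to $F$. Under (1.1), the scheme (I) converges strongly to $Qu$ from every $x_0\in X$.*

*Proof.* The finite-dimensional case is covered by [5, 16] with a Euclidean norm. Otherwise use the norm of Section 2, with any choice of $Y'$. If $F=X$, then $J_r=I$ and the assertions are trivial. So assume $F\ne X$.

The points $z_r=J_ru$ are bounded, and $(u-z_r)/r\in Az_r$. For $p\in F$, accretivity gives $\langle u-z_r,J(z_r-p)\rangle\ge0$, that is,

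$$\|z_r-p\|^2\le\langle u-p,J(z_r-p)\rangle.\tag{4.1}$$

By Theorem 3.1, any sequence of parameters tending to infinity has a subsequence along which $z_r$ converges in $\sigma(X,Y)$ to some $p\in F$. By (4.1) and Lemma 2.3(v), this convergence is strong. Two such limits $p,p'$ satisfy

$$\langle u-p,J(p-p')\rangle\ge0,\qquad\langle u-p',J(p'-p)\rangle\ge0.$$

Adding these shows that $p=p'$. Thus $z_r\to p=:Qu$.

Let $(x_n)$ be generated by (I). By induction, $\|x_n-p\|\le\max\{\|u-p\|,\|x_0-p\|\}$. Put $y_n=J_{r_n}x_n$. Then $A_{r_n}x_n\to0$ and $x_{n+1}-y_n\to0$. For fixed $r$, accretivity yields

$$\langle u-z_r,J(y_n-z_r)\rangle\le r\|A_{r_n}x_n\|\,\|y_n-z_r\|\to0.$$

Let $r\to\infty$ and use the uniform continuity in Lemma 2.3(v). We obtain

$$\limsup_n\langle u-p,J(x_{n+1}-p)\rangle\le0.$$

Since

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle u-p,J(x_{n+1}-p)\rangle,$$

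Lemma 4.1 gives $x_n\to p$. ■

**Remark 4.1.** Taking $A=I-T$ shows that every linear contraction $T$ of this space is mean ergodic. For quasi-reflexive spaces of order one, a norm with that linear property was constructed by Fonf, Lin and Wojtaszczyk [9].

**Remark 4.2.** Separability cannot simply be omitted. For uncountable $\Gamma$, every renorming of $\ell^\infty(\Gamma)$ contains $\ell^\infty$ isometrically [13]. Let $P$ be a norm-one projection onto this copy, $V$ its right shift and $L$ a Banach limit. The operator $A=I-VP$ is m-accretive, $F=\{0\}$, and $LPJ_r=LP$. For $u=x_0=(1,1,\dots)$, both schemes satisfy $LPx_n=1$ for all $n$. So neither converges weakly to the zero of $A$.

## 5. The Iterative Scheme (II)

**Remark 5.1.** For $\alpha_n\equiv0$ the scheme (II) is the proximal point algorithm [15]. In a separable reflexive space, van Dulst's renorming with Opial's property [7] already gives its weak convergence when $r_n\to\infty$. In a nonreflexive space the difficulty is to find any weak cluster point at all.

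**Theorem 5.1.** *Let $X$ be a separable Banach space and $Y'$ a separable subspace of $X^*$. The norm in Theorem 4.1 can be chosen so that, for each m-accretive operator with a zero, each $x_0$ and all parameters satisfying (1.2), there is $p\in F$ such that the scheme (II) satisfies*
$$f(x_n)\to f(p),\qquad f\in Y'.$$
*In particular, if $X^*$ is separable, the norm can be chosen so that the scheme (II) always converges weakly under (1.2).*

*Proof.* In finite dimension the argument below applies to a Euclidean norm, with $Y=X^*$. Otherwise take the norm of Section 2. Again we may assume $F\ne X$.

For each $p\in F$ the sequence $\|x_n-p\|$ is nonincreasing. Hence $y_n=J_{r_n}x_n$ is an approximate zero sequence. Suppose that $f\in Y$ and $f\le c$ on $F$. By Theorem 3.1, $\limsup f(y_n)\le c$. Lemma 4.1, applied to $(f(x_n)-c)^+$ with $\lambda_n=1-\alpha_n$, gives $\limsup f(x_n)\le c$.

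Since $F$ is convex and weak* closed in $Y^*$, it therefore contains all weak* cluster points of $(x_n)$. Two distinct cluster points $p,p'$ would satisfy, by Lemma 2.3(i),

$$\lim\|x_n-p\|<\lim\|x_n-p'\|<\lim\|x_n-p\|.$$

So there is exactly one cluster point, and $(x_n)$ converges to it in $\sigma(X,Y)$. ■

**Remark 5.2.** The same conclusion holds for constant $r_n=r$ if $\alpha_n\equiv0$ or if $\sum\alpha_n(1-\alpha_n)=\infty$. In these cases $x_n-J_rx_n\to0$ in every Banach space, by [17] and [2] respectively. Thus $(J_rx_n)$ is again an approximate zero sequence.

We now show that weak convergence is out of reach in the presence of $\ell^1$. From here on the norm of $X$ is arbitrary. James's distortion theorem, in the form given in [6], states the following. If $X$ contains a copy of $\ell^1$ and $1>\varepsilon_n\downarrow0$, then there are $u_n\in X$ such that

$$(1-\varepsilon_n)\sum_{i\ge n}|t_i|\le\Big\|\sum_{i\ge n}t_iu_i\Big\|\le\sum_{i\ge n}|t_i|,\qquad(t_i)\in\ell^1,\ n\ge1.\tag{5.1}$$

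For $p$ in the segment $I_n=[u_n,u_{n+1}]$, let $\hat p\in\ell^1$ be its sequence of coefficients. The next lemma combines McShane's extension formula with the injectivity of a chain of $\ell^1$-quadrants (cf. [8]). We give a direct proof.

**Lemma 5.1.** *Assume (5.1) with $\varepsilon_1<1/2$. There is a nonexpansive map $H:X\to\ell^1$ such that $H(0)=0$, $\|H(x)\|_1<\|x\|$ for $x\ne0$, and*
$$\|H(p)-\hat p\|_1\le2\varepsilon_n,\qquad p\in I_n.$$

*Proof.* For $k\ge0$ and $t\in\ell^1$, put $L_k(t)=\sum_{i>k}t_i-\sum_{i\le k}t_i$. Let $W$ consist of the nonnegative sequences supported on two consecutive indices. A difference of two elements of $W$ changes sign at most once, so

$$\|s-t\|_1=\max_k|L_k(s-t)|,\qquad s,t\in W.\tag{5.2}$$

For $p\in I_n$ and $p'\in I_m$, (5.1) gives

$$\|\hat p-\hat p'\|_1\le\|p-p'\|+2\varepsilon_n+2\varepsilon_m.\tag{5.3}$$

Define 1-Lipschitz functions on $X$ by

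$$\phi_k(x)=\sup\{L_k(\hat p)-2\varepsilon_n-\|x-p\|:n\ge1,\ p\in I_n\},\qquad\mu=\phi_0^+.$$

By (5.3),

$$|\phi_k(x)-L_k(\hat p)|\le2\varepsilon_n+\|x-p\|,\qquad p\in I_n.\tag{5.4}$$

Let $\chi_k$ be the median of $-\mu$, $\phi_k$ and $\mu$, which is again 1-Lipschitz. Put $H(x)_k=\frac12(\chi_{k-1}(x)-\chi_k(x))$ for $k\ge1$.

If $\mu(x)=0$, then $H(x)=0$. Suppose $\mu(x)>0$. By (5.3), two indices differing by at least $2$ cannot both contribute positive values to $\phi_0(x)$. So the supremum is attained:

$$\mu(x)=1-2\varepsilon_n-\|x-p\|\quad\text{for some }n\text{ and some }p\in I_n.$$

In particular $\mu(x)<\|x\|$, because $\|p\|\ge1-\varepsilon_n$. By (5.4), $\chi_k(x)=\mu(x)$ for $k<n$ and $\chi_k(x)=-\mu(x)$ for $k>n$.

Thus in all cases $H(x)\in W$, $\|H(x)\|_1=\mu(x)$ and $L_k(H(x))=\chi_k(x)$. By (5.2), $H$ is nonexpansive. Finally, for $p\in I_n$, (5.4) gives $|\chi_k(p)-L_k(\hat p)|\le2\varepsilon_n$, and (5.2) gives the last assertion. ■

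**Theorem 5.2.** *Let $X$ be any Banach space containing an isomorphic copy of $\ell^1$, and let the parameters satisfy*
$$\sum_j(1-\alpha_j)\min\{r_j,1\}=\infty.$$
*Then there are a Lipschitz m-accretive operator $A:X\to X$ with $F=\{0\}$ and a point $x_0$ for which the scheme (II) is not weakly Cauchy.*

*Proof.* Put $\eta_n=2^{-n}/24$, $j_1=0$ and $\lambda_1=1$. Given $j_n$ and $\lambda_n$, the hypothesis allows us to choose $j_{n+1}>j_n$ with

$$\prod_{j_n\le j<j_{n+1}}\Big(\alpha_j+\frac{1-\alpha_j}{1+\lambda_nr_j}\Big)\le\eta_n.$$

Then choose $0<\lambda_{n+1}\le\lambda_n/4$ with $\lambda_{n+1}\sum_{j_n\le j<j_{n+1}}r_j\le\eta_n$. Take $(u_n)$ and $H$ as above, with $\varepsilon_n=\lambda_{n+1}$, and define

$$Tx=\sum_kH(x)_k\big((1-\lambda_k)u_k+\lambda_ku_{k+1}\big),\qquad A=I-T.$$

The map $T$ is nonexpansive, and $0$ is its only fixed point. So $A$ is Lipschitz and m-accretive, with $F=\{0\}$.

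Fix $n$ and write $p(\theta)=\theta u_n+(1-\theta)u_{n+1}$ for $0\le\theta\le1$. By Lemma 5.1,

$$\|Ap(\theta)-\lambda_n\theta(u_n-u_{n+1})\|\le4\lambda_{n+1}.$$

For $\theta'=\theta/(1+\lambda_nr)$ this gives $\|p(\theta')+rAp(\theta')-p(\theta)\|\le4r\lambda_{n+1}$. Hence

$$\|J_rp(\theta)-p(\theta')\|\le4r\lambda_{n+1}.$$

Let $\theta_{j_n}=1$ and $\theta_{j+1}=\big(\alpha_j+\frac{1-\alpha_j}{1+\lambda_nr_j}\big)\theta_j$ for $j_n\le j<j_{n+1}$. For these $j$ the scheme satisfies

$$\|x_{j+1}-p(\theta_{j+1})\|\le\|x_j-p(\theta_j)\|+4r_j\lambda_{n+1}.$$

Since $\theta_{j_{n+1}}\le\eta_n$, it follows that

$$\|x_{j_{n+1}}-u_{n+1}\|\le\|x_{j_n}-u_n\|+6\eta_n.$$

Starting from $x_0=u_1$, we obtain $\|x_{j_n}-u_n\|\le1/4$ for all $n$. By (5.1) and $\varepsilon_1\le1/4$, there is $f\in X^*$ with $\|f\|\le4/3$ and $f(u_n)=(-1)^n$. Then $(-1)^nf(x_{j_n})\ge2/3$ for all $n$. ■

Theorem 5.2 applies in particular to Lin's renorming of $\ell^1$ [11]. So the fixed point property does not guarantee weak convergence of the scheme (II).

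**Corollary 5.1.** *Let $X$ be a separable Banach lattice or a space with an unconditional basis, and fix parameters satisfying (1.2). The following are equivalent.*

*(i) $X$ has an equivalent norm in which the scheme (II) converges weakly for every m-accretive operator with a zero and every starting point.*

*(ii) $X$ contains no isomorphic copy of $\ell^1$.*

*Proof.* Theorem 5.2 shows that (i) implies (ii). For these classes of spaces, (ii) implies that $X^*$ is separable (see [12, Section 5.4]; a space with an unconditional basis is isomorphic to a lattice). Theorem 5.1 then gives (i). ■

**Remark 5.3.** Theorems 5.1 and 5.2 do not decide weak convergence for separable spaces that contain no copy of $\ell^1$ but have a nonseparable dual, such as the James tree space. For these spaces the scheme (I) is still covered by Theorem 4.1.
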